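# Bayes Factors in Stochastic Differential Equations with Unrecorded Covariates: A Classification of the Confounded Drifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariates are often introduced into a system of stochastic differential equations (SDEs) through a time-dependent factor that multiplies a common drift function. We ask whether the drift function can still be selected when the covariates were never recorded. Each individual then carries an unobserved random function of time, with unknown law, and is seen once on a bounded interval.

For a constant diffusion coefficient we answer this completely. The hidden factor is bounded and satisfies a weak continuity condition. It need not be Markov, and it may be much rougher than Brownian motion. Two non-proportional drift functions can generate the same non-trivial law if and only if they belong to one of three families. A constant can be confused with a hyperbolic tangent, a linear drift with the logarithmic derivative of a Weber function, and a sinusoid with the logarithmic derivative of a Whittaker–Hill ground state. We find the exact parameter ranges. The third confusion requires a factor exactly as rough as Brownian motion in mean square.

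Outside these families, the Bayes factor selects the correct drift function exponentially fast, almost surely, however short the observation interval.

## 1 Introduction

Maitra and Bhattacharya (2015a), henceforth MB, compare systems of SDEs in which the $i$-th individual has drift $\phi_i(t)b(X_i(t))$. The function $b$ describes how the state acts on itself. The factor $\phi_i$ is built from recorded covariates and finitely many coefficients. MB study the Bayes factor as the number of individuals grows while the observation intervals stay bounded. In their Section 2.6 they argue that random effects leave no room for consistency in this regime, and in Maitra and Bhattacharya (2015b) they let the intervals grow.

Suppose that the relevant covariates are not among those recorded. Then $\phi_i$ is a random effect that is a whole function of time. Can $b$ still be selected? There is good reason for doubt. If $b_1$ has no zeros, the drift $\phi\,b_0(X)$ is reproduced along any path by $b_1$ with the continuous factor $\phi\,b_0(X)/b_1(X)$. The only objection to this alternative explanation is that covariates should be independent of the noise.

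Existing Bayes factor theory does not settle the matter. Walker, Damien and Lenk (2004), MB, and Chatterjee, Maitra and Bhattacharya (2017) express the exponential rate through a minimal Kullback–Leibler divergence. Our question is whether that divergence is positive. The mixed-effects theory of Delattre, Genon-Catalot and Samson (2013) and Große Ruse, Samson and Ditlevsen (2017) allows bounded intervals, but its effects are constant in time and have a parametric law. In econometrics the issue is known as state dependence versus unobserved heterogeneity (Heckman, 1981). The standard identification results there take the heterogeneity to be constant (Elbers and Ridder, 1982) or Markov in discrete time (Hu and Shum, 2012).

One failure of identification is classical: Brownian motion from the origin with a symmetric random drift $\pm1$ is a diffusion with drift $\tanh x$. See Rogers and Pitman (1981) and Benjamini and Lee (1997). Budway, Pal and Shkolnikov (arXiv:1306.0857) give a general theory of such intertwinings between two diffusions. Our examples are of this kind. The Riccati equation behind the second family appears in Beneš (1981), and the kernel behind the third is that of Whittaker's integral equation for Mathieu functions (Whittaker and Watson, 1927, Chapter 19).

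Our contribution is to prove that there are no other examples, without assuming that either the hidden or the observed process is Markov. We know of no earlier classification of this type. We first extend the equality of two likelihoods to step paths. This gives functional equations between Laplace transforms. If the drifts are not proportional, analytic continuation produces a symmetry shared by all these transforms. That symmetry forces either a factor that is constant in time or a differential equation for $b$.

Section 2 sets up the problem, and Section 3 gives the assumptions and three lemmas. Section 4 treats symmetries. The classification is Theorem 8 in Section 5, and Section 6 applies it to Bayes factors. Section 7 gives an illustration and Section 8 concludes. Proofs not given in the text are in the supplement, whose sections carry the prefix "S-".

## 2 Formalization of the selection problem with unrecorded covariates

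### 2.1 The models to be compared

For $i=1,\dots,n$, we observe on $[0,T]$ the solution of
$$dX_i(t)=\phi_i(t)\,b(X_i(t))\,dt+dW_i(t),\qquad X_i(0)=x_0. \tag{2.1}$$
The $W_i$ are independent Wiener processes. The unobserved $\phi_i$ are iid with law $G$ on $C[0,T]$, and are independent of the $W_i$. Any known constant diffusion coefficient reduces to this case by scaling. We write $\phi_t$ for the value at $t$ of a generic factor.

Let $\mathbb W$ be Wiener measure started at $x_0$. The law $\mathbb P_{b,G}$ of one path has $\mathbb W$-density
$$f_{b,G}=\int f_{b,\phi}\,G(d\phi),\qquad f_{b,\phi}(X)=\exp\Big(\int_0^T\phi_sb(X_s)\,dX_s-\frac12\int_0^T\phi_s^2b^2(X_s)\,ds\Big).$$

### 2.2 Confounded and exceptional pairs

Constants can be moved between $b$ and $\phi$, and $\phi\equiv0$ gives $\mathbb W$ for every $b$. We therefore call $b_0$ and $b_1$ *confounded* if they are not proportional and
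$$\mathbb P_{b_0,G_0}=\mathbb P_{b_1,G_1}\ne\mathbb W$$
for some $G_0,G_1$ satisfying (H2) below.

In each row of the following table, $k>0$ and $h$ is a positive solution of $h''=Q(B)\,h$.

| Family | $B(x)$ | $Q(v)$ | Range | $h$ |
|---|---|---|---|---|
| I | $x$ | $k^2$ | | $\cosh kx$ |
| II | $x^2/2$ | $c+2k^2v$ | $-k<c<k$ | even |
| III | $\cos x$ | $c+\alpha v-k^2v^2$ | $-k<\alpha<k$ | $2\pi$-periodic |

In family III, $c$ is the unique number for which a positive periodic solution exists.

A pair of drifts is *exceptional* if it is obtained from some $(B',h'/h)$ in the table by exchanging the members, multiplying each by a nonzero constant, and making a common invertible affine substitution in $x$. By Brownian scaling, these operations affect the confounding problem only through $T$ and $x_0$.

## 3 Assumptions and preliminary results

We assume the following for every drift and every law of the factor.

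**(H1)** The function $b$ is $C^1$ on $\mathbb R$, is not identically zero, and satisfies $|b(x)|\le C(1+|x|)$.

**(H2)** The paths of $\phi$ are continuous and bounded by a non-random constant $K$. For every $\eta>0$,
$$\sup_t\Pr(|\phi_{t+\epsilon}-\phi_t|>\eta)=o(\epsilon)\quad\text{as }\epsilon\downarrow0.$$

Condition (H1) is the regularity condition on the drift used by MB. The last part of (H2) follows from Kolmogorov's condition $E|\phi_t-\phi_s|^m\le L|t-s|^{1+\gamma}$, for any $m,\gamma>0$. It is preserved by continuous maps on compact sets. Hence (H2) holds for MB's factors $\xi_0+\sum_l\xi_lg_l(z_l(t))$ when the covariates satisfy Kolmogorov's condition, even if the $\xi_l$ are bounded random variables.

Put
$$B(y)=\int_{x_0}^yb,\qquad p(\theta,y)=\tfrac12\{\theta b'(y)+\theta^2b^2(y)\},\qquad \mathcal V_b=\operatorname{span}\{1,B,B^2\}.$$
A *history* $\mathbf x$ of length $t\in(0,T)$ is a step function equal to $y_i$ on $[t_{i-1},t_i)$, where $0=t_0<\dots<t_d=t$. Define
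$$\ell(\mathbf x)=\exp\Big(-\sum_{i=1}^d\Big[B(y_i)(\phi_{t_i}-\phi_{t_{i-1}})+\int_{t_{i-1}}^{t_i}p(\phi_s,y_i)\,ds\Big]\Big),\qquad M^{\mathbf x}(u)=E\big[\ell(\mathbf x)e^{u\phi_t}\big].$$
The weight $\ell(\mathbf x)$ lies between two positive constants, and $M^{\mathbf x}$ is entire in $u$. A subscript $j\in\{0,1\}$ on $B$, $p$ or $M$ refers to $(b_j,G_j)$, whose factor is written $\phi^{(j)}$.

**Lemma 1.** *If $\mathbb P_{b_0,G_0}=\mathbb P_{b_1,G_1}$, then for every history $\mathbf x$ and every $z\in\mathbb R$,*
$$M_0^{\mathbf x}(B_0(z))=M_1^{\mathbf x}(B_1(z)). \tag{3.1}$$

Let $\mathbf xy$ be $\mathbf x$ prolonged by the value $y$ on $[t,t+\epsilon)$. Write $M=M^{\mathbf x}$ and
$$\Delta=\phi_{t+\epsilon}-\phi_t,\quad \varsigma=E\Delta^2,\quad A(u)=E[\ell(\mathbf x)e^{u\phi_t}\Delta],\quad S(u)=\tfrac12E[\ell(\mathbf x)e^{u\phi_t}\Delta^2].$$

**Lemma 2.** *As $\epsilon\downarrow0$, we have $E|\Delta|^3=o(\epsilon+\varsigma)$ and, for fixed $y$,*
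$$\begin{aligned}M^{\mathbf xy}(u)-M(u)={}&A(u)(u-B(y))+S(u)(u-B(y))^2\\&-\tfrac\epsilon2\{M'(u)b'(y)+M''(u)b^2(y)\}+o(\epsilon+\varsigma).\end{aligned} \tag{3.2}$$
*The remainders are uniform in $t$, in $u$ on compact subsets of $\mathbb C$, and over histories whose weights have a common bound.*

Note that $\varsigma$ may be much larger than $\epsilon$, in which case the remainder can swamp the terms involving $b'$ and $b^2$.

By a *transform* we mean a function $\int e^{u\theta}\mu(d\theta)$, where $\mu$ is a finite positive measure with compact support, not concentrated at $0$. A transform is strictly convex on $\mathbb R$, and the logarithm of its maximum modulus on $|u|=r$ is of exact order $r$. If $\mathbb P_{b,G}\neq\mathbb W$, then $E\phi_t^2>0$ on some interval, and $M^{\mathbf x}$ is a transform for histories of those lengths.

**Lemma 3.** *Let $F,H$ be transforms and $g$ a holomorphic germ with $F\circ g=H$. Then either $g$ is affine, or $g$ has two different analytic continuations to the same point.*

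## 4 A general result on symmetries

A *symmetry* of $(b,G)$ is a holomorphic germ $\tau$, other than the identity, such that $M^{\mathbf x}\circ\tau=M^{\mathbf x}$ for every history. We call $\phi$ *static* if it is almost surely constant in time and takes finitely many values.

**Lemma 4.** *If $(b_0,G_0)$ and $(b_1,G_1)$ realize a confounding, then each has a symmetry.*

**Proof.** Choose a history for which $M_0=M_0^{\mathbf x}$ is a transform. By (3.1), so is $M_1=M_1^{\mathbf x}$. Let $D$ be the set where $(M_0\circ B_0)'=(M_1\circ B_1)'$ is nonzero. Each $M_j'$ has at most one real zero, so $D$ is dense in $\{b_0\ne0\}\cup\{b_1\ne0\}$.

Near a point of $D$ we have $B_0=g\circ B_1$, where $g$ is a holomorphic branch of $M_0^{-1}\circ M_1$. By (3.1) and the identity theorem, $M_0^{\mathbf y}\circ g=M_1^{\mathbf y}$ for every history $\mathbf y$.

If all these germs were the same affine map, $b_0$ and $b_1$ would be proportional. So either two different affine maps occur, or Lemma 3 supplies two different continuations. In both cases there are distinct germs $g_1,g_2$ at one point that satisfy all these identities. Moving the point so that $g_1'\neq0$, we obtain the symmetry $g_2\circ g_1^{-1}$ of $(b_0,G_0)$. Now exchange the indices. ∎

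**Theorem 5.** *Suppose $\mathbb P_{b,G}\ne\mathbb W$ and $(b,G)$ has a symmetry. Then $\phi$ is static or $b'\in\mathcal V_b$.*

For the proof, assume $b'\notin\mathcal V_b$. Choose a finitely supported signed measure $\nu$ on $\mathbb R$ that annihilates $\mathcal V_b$ and has $\nu(b')=1$. We distinguish two cases, calling a map $u\mapsto2a-u$ a *reflection*.

### 4.1 Proof when some symmetry is not a reflection

Let $\tau$ be such a symmetry. If $\tau$ is affine, then $\tau\circ\tau$ is a second symmetry. Otherwise Lemma 3 gives two different continuations of $\tau$. In either case there are symmetries $\tau_1,\tau_2$ on a disc on which $u,\tau_1(u),\tau_2(u)$ are distinct.

*Step 1: $\varsigma=O(\epsilon)$ for each fixed $t$.* Subtract (3.2) at $\tau_iu$ from (3.2) at $u$. The quadratic polynomial
$$\beta\mapsto A(u)(u-\beta)+S(u)(u-\beta)^2-A(\tau_iu)(\tau_iu-\beta)-S(\tau_iu)(\tau_iu-\beta)^2$$
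is then $O(\epsilon)+o(\varsigma)$ at three distinct values $\beta=B(y)$, and hence at every fixed $\beta$. Taking $\beta=\tau_iu$ gives
$$A(u)+S(u)(u-\tau_iu)=O(\epsilon)+o(\varsigma),\qquad i=1,2.$$
Thus $S(u)=O(\epsilon)+o(\varsigma)$ on the disc.

The functions $S/\varsigma$ are Laplace transforms of positive measures on $[-K,K]$, with masses bounded away from $0$ and $\infty$. If $\varsigma/\epsilon\to\infty$ along a sequence, a weak limit would be a nonzero measure whose Laplace transform vanishes on a disc. This is impossible.

*Step 2: further invariant functions.* Put $q(\theta)=\nu(p(\theta,\cdot))$, a polynomial of degree one or two. We claim that
$$u\mapsto E[q(\phi_t)^m\,\ell(\mathbf x)\,e^{u\phi_r}]$$
is $\tau$-invariant for every integer $m\geq0$ and every history $\mathbf x$ of length $r>t$.

This holds for $m=0$. For small $\epsilon$, the history has a constant value $y_*$ on $[t,t+\epsilon)$. Changing that value to $y$ multiplies $\ell(\mathbf x)$ by
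$$\exp\Big(-(B(y)-B(y_*))\Delta-\int_t^{t+\epsilon}\{p(\phi_s,y)-p(\phi_s,y_*)\}\,ds\Big).$$
Since $\nu$ annihilates $1,B,B^2$, the $\nu$-integral of this expression is
$$-\epsilon q(\phi_t)+O\big(|\Delta|^3+\epsilon\,\omega(\epsilon)+\epsilon^2\big),$$
where $\omega$ is the modulus of continuity of $\phi$. By Step 1 and Lemma 2, the error is $o(\epsilon)$ in $L^1$. Dividing by $\epsilon$ and letting $\epsilon\downarrow0$ proves the claim by induction.

*Step 3: finitely many values.* Take $\mathbf x\equiv x_0$, let $r\downarrow t$, and put $F_\theta(u)=e^{\theta\tau(u)}-e^{\theta u}$. By polynomial approximation,
$$\int\chi(q(\theta))\,F_\theta(u)\,\mu_t(d\theta)=0$$
for every continuous $\chi$, where $\mu_t$ is a positive measure equivalent to the law of $\phi_t$.

There is a constant $\gamma$ such that $q(\theta')=q(\theta)$ implies $\theta'\in\{\theta,\gamma-\theta\}$. Fix $\theta\in\operatorname{supp}\mu_t$. Let $\chi\ge0$ concentrate at $q(\theta)$, normalize, and take a weak limit. This shows that $F_\theta$ and $F_{\gamma-\theta}$ are linearly dependent, so
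$$F_\theta(u_1)F_{\gamma-\theta}(u_2)-F_\theta(u_2)F_{\gamma-\theta}(u_1)=0. \tag{4.1}$$

Choose $u_1$ with $\tau u_1\ne u_1$. As $\tau$ is not a reflection, there is $u_2$ arbitrarily close to $u_1$ with $u_2+\tau u_2\ne u_1+\tau u_1$. The left side of (4.1) is an exponential polynomial in $\theta$. Of its eight exponents, only $\tau u_1-u_2$ and $\tau u_2-u_1$ are near $\tau u_1-u_1$, and these two differ. It is therefore not identically zero, and has finitely many zeros in $[-K,K]$.

This finite set does not depend on $t$. By continuity of its paths, $\phi$ is static.

### 4.2 Proof when every symmetry is a reflection

We show that this case contradicts $\nu(b')=1$. Let $\tau(u)=2a-u$. The reflection about $\bar a$ is also a symmetry, and composing the two gives a translation. Hence $a$ is real.

All odd derivatives of every $M^{\mathbf x}$ vanish at $a$. Take $\mathbf x\equiv x_0$ on $[0,t)$, whose weight is $\ell_t=\exp(-\int_0^tp(\phi_s,x_0)ds)$. Differentiate (3.2) at $u=a$, using Cauchy's estimate for the remainder. With $\beta=a-B(y)$,
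$$A(a)+\{A'(a)+2S(a)\}\beta+S'(a)\beta^2=\tfrac\epsilon2M''(a)\,b'(y)+o(\epsilon+\varsigma). \tag{4.2}$$
Using three values of $\beta$, we see that $A'(a)+2S(a)$ and $S'(a)$ are $O(\epsilon)+o(\varsigma)$, uniformly in $t$.

Let $\Gamma'(\theta)=\theta e^{a\theta}$ and $J(t)=E[\ell_t\Gamma(\phi_t)]$. Taylor's formula gives
$$\begin{aligned}J(t+\epsilon)-J(t)&=A'(a)+S(a)+aS'(a)+O(\epsilon)+o(\varsigma)\\&=-S(a)+O(\epsilon)+o(\varsigma).\end{aligned}$$
Since $S(a)$ is at least a constant times $\varsigma$, we obtain
$$\varsigma\le C\{J(t)-J(t+\epsilon)+\epsilon\}$$
for small $\epsilon$, uniformly in $t$.

Take a compact interval in $(0,T)$ on which $E\phi_t^2$ is bounded away from zero, and divide it into cells of length $\epsilon$. The bound telescopes and $J$ is bounded. So some cell has $\varsigma\le C'\epsilon$, with $C'$ independent of $\epsilon$. Integrating (4.2) against $\nu$ on these cells gives $M''(a)\to0$. But $M''(a)=E[\ell_t\phi_t^2e^{a\phi_t}]$ is bounded away from zero. This contradiction completes the proof of Theorem 5. ∎

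## 5 Classification of the confounded drifts

Until Section 5.3, let $(b_0,G_0)$ and $(b_1,G_1)$ realize a confounding.

### 5.1 Reduction to a differential equation

**Lemma 6.** *It is impossible that both $b_0'\in\mathcal V_{b_0}$ and $b_1'\in\mathcal V_{b_1}$.*

We may therefore assume $b_0'\notin\mathcal V_{b_0}$. Then $b_0$ is not constant, and $\phi^{(0)}$ is static by Lemma 4 and Theorem 5. For each of its values $\theta$, put
$$h_\theta=e^{\theta B_0},\qquad w_\theta(\mathbf x)=\Pr(\phi^{(0)}\equiv\theta)\exp\Big(-\int_0^tp_0(\theta,\mathbf x_s)\,ds\Big).$$
Note that $2p_0(\theta,\cdot)=h_\theta''/h_\theta$. Equation (3.1) becomes
$$\sum_\theta w_\theta(\mathbf x)\,h_\theta(z)=M_1^{\mathbf x}(B_1(z)). \tag{5.1}$$

We use two elementary facts. First, if $b$ is not constant, the functions $p(\theta,\cdot)$ are distinct for distinct $\theta$. Indeed, equality would mean $b'=-(\theta+\theta')b^2$, whose only solutions on all of $\mathbb R$ are constant.

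Second, for finitely many distinct functions $q_i$, the functionals $\mathbf x\mapsto\exp(-\int_0^tq_i(\mathbf x_s)ds)$ are linearly independent. To see this, fix finitely many states that separate the $q_i$ and vary the times spent in them.

If $\phi^{(1)}$ were static and $b_1$ non-constant, these facts would match the two sides of (5.1) term by term. That would make $b_0$ and $b_1$ proportional. Hence
$$\phi^{(1)}\text{ static}\ \Longrightarrow\ b_1\text{ constant}. \tag{5.2}$$
By Theorem 5, $b_1'\in\mathcal V_{b_1}$ in every case. Writing $B=B_1$ and integrating once, we get
$$b_1^2=P(B),\qquad b_1'=\tfrac12P'(B),$$
for a polynomial $P$ of degree at most three.

Since the $w_\theta$ are linearly independent, (5.1) can be solved for the $h_\theta$ using finitely many histories. This gives
$$h_\theta=N_\theta\circ B,\qquad M_1^{\mathbf x}=\sum_\theta w_\theta(\mathbf x)N_\theta, \tag{5.3}$$
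where $N_\theta$ is the Laplace transform of a compactly supported finite signed measure $\rho_\theta$. The $N_\theta$ are linearly independent because the $h_\theta$ are.

Apply (3.2) to the second model. By (5.3), its left side divided by $\epsilon$ converges. Using three values of $y$ at $u=0$ gives $S(0)=O(\epsilon)+o(\varsigma)$, so $\varsigma=O(\epsilon)$. It follows that $2A/\epsilon$ and $2S/\epsilon$ have pointwise limits $A_*$ and $S_*$, and that $S_*$ is the Laplace transform of a nonnegative measure. With $M=M_1^{\mathbf x}$ and $\beta=B(y)$, the limit of (3.2) is
$$\sum_\theta w_\theta(\mathbf x)N_\theta(v)\frac{h_\theta''(y)}{h_\theta(y)}=M''(v)P(\beta)+\tfrac12M'(v)P'(\beta)-A_*(v)(v-\beta)-S_*(v)(v-\beta)^2. \tag{5.4}$$
Thus $h_\theta''/h_\theta=Q_\theta(B)$ for polynomials $Q_\theta$ of degree at most $\max(2,\deg P)$.

*The degree of $P$ is at most two.* Otherwise, compare coefficients of $\beta^3$ and use the independence of the $w_\theta$. Each $N_\theta''$ is then a constant multiple of $N_\theta$, so each $\rho_\theta$ has at most two support points. By (5.3), $\phi^{(1)}$ is static, and (5.2) gives a contradiction.

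Since (H1) excludes real exponentials, $B$ is now a polynomial of degree one or two, or a sinusoid plus a constant. In particular, $B$ is entire and maps $\mathbb C$ onto $\mathbb C$.

*The factor $\phi^{(0)}$ has exactly one nonzero value.* It has at least one, because the common law is not $\mathbb W$. If it had two, the equations $\theta b_0'+\theta^2b_0^2=Q_\theta(B)$ would make $b_0'$, and hence $B_0$, entire. Then $N_\theta\circ B=e^{\theta B_0}$ on $\mathbb C$, so $N_\theta$ has no zeros. A zero-free function of exponential type is the exponential of an affine function. Thus $b_0$ and $b_1$ would be proportional.

Rescale $b_0$ so that the nonzero value is $1$, and write $h,N,\rho,Q$ for the corresponding objects. The value $0$, if present, has $N_0=1$ and $Q_0=0$. Let $P_2$ and $Q_2$ be the coefficients of $v^2$ in $P$ and $Q$. We have:

- **(a)** $PN''+\frac12P'N'=QN$, since $h=N\circ B$ and $h''=Q(B)h$.
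- **(b)** The restriction of $\rho$ to $\mathbb R\setminus\{0\}$ is nonnegative and nonzero, by (5.3).
- **(c)** $(P_2\theta^2-Q_2)\,\rho(d\theta)\ge0$, by the coefficient of $\beta^2$ in (5.4).
- **(d)** $\rho$ is not a point mass, since $b_0$ and $b_1$ are not proportional.

Adding a constant to $B$ multiplies $\rho$ by a positive exponential and preserves (a)–(d). Using also the operations of Section 2.2, we may take $B$ to be $x$, $x^2/2$ or $\cos x$.

### 5.2 Determination of the parameter ranges

By (b), the support of $\rho$ has a positive right endpoint or a negative left endpoint. Call it $\theta_*$. As $v$ tends to infinity in the corresponding direction,
$$N'/N\to\theta_*,\qquad N''/N\to\theta_*^2>0. \tag{5.5}$$

*The case $B=x$.* Here $N''=QN$, so (5.5) gives $Q\equiv k^2>0$. Positivity of $h$ and (d) give $h=c_+e^{kx}+c_-e^{-kx}$ with $c_\pm>0$. After a translation, this is family I.

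*The case $B=x^2/2$.* Here $2vN''+N'=QN$, so (5.5) gives $Q=c+2k^2v$ with $k>0$. In the sense of distributions, (a) reads
$$2\{(\theta^2-k^2)\rho\}'=(\theta-c)\rho. \tag{5.6}$$
On each component of $\mathbb R\setminus\{\pm k\}$, the solutions are the multiples of
$$|k+\theta|^{\frac{k+c}{4k}-1}\,|k-\theta|^{\frac{k-c}{4k}-1}. \tag{5.7}$$
Compact support forces $\rho=0$ on the two unbounded components. If $|c|\ge k$, then (5.7) is not integrable on $(-k,k)$, so $\rho$ is carried by $\{\pm k\}$. Equation (5.6) then gives $(\theta-c)\rho=0$, contrary to (d). Hence $|c|<k$, which is family II.

*The case $B=\cos x$.* Here $P=1-v^2$. By (b) and (c), $Q=c+\alpha v-k^2v^2$ with $k>0$, and $\rho$ is a positive measure on $[-k,k]$. Condition (a) reads
$$\int\{v^2(k^2-\theta^2)-v(\theta+\alpha)+\theta^2-c\}\,e^{\theta v}\rho(d\theta)=0.$$
If $|\alpha|>k$, the integrand is positive when $|v|$ is large and $v\alpha<0$, which is impossible.

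If $|\alpha|=k$, both $h$ and $e^{-\alpha\cos x}$ are positive periodic eigenfunctions of $\partial_x^2-\alpha\cos x+k^2\cos^2x$. The ground state on the circle is unique up to a constant, so (d) fails. Hence $|\alpha|<k$, which is family III.

### 5.3 The classification

The converse is supplied by a construction.

**Lemma 7.** *For every entry of the table, every $T>0$ and every $x_0$, the drift $h'/h$ satisfies (H1) and is not proportional to $B'$. There is a law $G$ satisfying (H2) such that $\mathbb P_{B',G}$ equals the law $\mathbb P_h$ of the diffusion*
$$dX=(h'/h)(X)\,dt+dW,\qquad X(0)=x_0.$$

Together with Sections 5.1 and 5.2, this proves the main result.

**Theorem 8.** *Under (H1) and (H2), for any $T>0$ and any $x_0$, two drift functions are confounded if and only if they form an exceptional pair. After the normalizations of Section 2.2, their common law has the form $(1-w)\mathbb W+w\mathbb P_h$ with $0<w\le1$. The factor multiplying $h'/h$ is then constant in time, with values in $\{0,1\}$.*

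**Corollary 9.** *Suppose $b_0$ is neither affine nor of the form $a\sin(\lambda x+\mu)$, and its factor varies in time with positive probability. Then $\mathbb P_{b_0,G_0}$ determines $b_0$ up to a multiplicative constant.*

**Remark 10.** In family III, the factor multiplying the sinusoid satisfies $E(\phi_{t+\epsilon}-\phi_t)^2\asymp\epsilon$ for each $t\in(0,T)$. The upper bound was shown in Section 5.1. If the lower bound failed, then $S_*=0$, and (5.4) would give $N''=k^2N$. Condition (a) would become $-vN'=(c-k^2+\alpha v)N$. This forces $c=k^2$ and $N'=-\alpha N$, contrary to (d). So both smoother and rougher covariates remove this exception.

**Remark 11.** A necessary condition survives for a known non-constant diffusion coefficient $\sigma$. Assume $\sigma$ is positive, $C^2$ and of linear growth, and that $b_j/\sigma$ and $\sigma'$ grow at most linearly in the coordinate $\int dx/\sigma$. In that coordinate, Section S-1 yields Lemma 1 with
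$$B=\int_{x_0}^{\,\cdot}b/\sigma^2,\qquad p=\tfrac12\sigma^2(\theta B''+\theta^2B'^2).$$
Section 4 uses $b'$ and $b^2$ only as the coefficients of $p$, and the term-by-term matching that gave (5.2) is unchanged. Hence in any confounded pair, at least one $B_j$ satisfies $\sigma^2B_j''\in\operatorname{span}\{1,B_j,B_j^2\}$. Here $\mathbb W$ is replaced by the law with zero drift.

## 6 Convergence of the Bayes factor

Let the data have density $f_0=f_{b_0,G_0}$. A model consists of a prior $\pi$ on pairs $\vartheta=(\beta,G)$, with densities $f_\vartheta=f_{b_\beta,G}$. We assume:

**(H3)** The prior has full support on $\mathfrak B\times\mathcal G$. The set $\mathfrak B$ is a compact metric space, $b_\beta(x)$ is continuous in $\beta$, and (H1) holds with a common constant. The set $\mathcal G$ is weakly compact, and its members satisfy (H2) with a common $K$.

For example, $\mathcal G$ may consist of all laws with $|\phi|\le K$ that satisfy Kolmogorov's condition with given constants. Put
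$$I_n=\int\prod_{i=1}^n\frac{f_\vartheta(X_i)}{f_0(X_i)}\,\pi(d\vartheta),$$
and let $\mathcal K$ denote Kullback–Leibler divergence.

**Theorem 12.** *Under (H1)–(H3), the minimum $\delta=\min_\vartheta\mathcal K(f_0,f_\vartheta)$ is attained, and $n^{-1}\log I_n\to-\delta$ almost surely. Suppose further that $\mathbb P_{b_0,G_0}\neq\mathbb W$, and that no $b_\beta$ is proportional to $b_0$ or forms an exceptional pair with it. Then $\delta>0$.*

The convergence is proved in Section S-6 by the convexity argument of Walker (2004) and Kleijn and van der Vaart (2006). The new assertion is the positivity of $\delta$, which follows from attainment and Theorem 8.

**Corollary 13.** *Let two models satisfy (H3), with integrals $I_{1n}$ and $I_{2n}$. Suppose the first contains $(b_0,G_0)$, and the second satisfies the further conditions of Theorem 12, with minimum $\delta_2$. Then, almost surely,*
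$$n^{-1}\log(I_{1n}/I_{2n})\to\delta_2>0.$$
*For every exceptional pair, on the other hand, there are two models with those drifts whose Bayes factor equals one for all $n$.*

For the last assertion, take point-mass priors on the two representations in Lemma 7.

## 7 Illustration with a linear drift

The simulations of MB use the drift $\xi_5+\xi_6x$. By Lemma 6, two affine drifts are never confounded. Within this family, the ratio $\xi_5:\xi_6$ therefore remains identified when all the covariates are lost.

Linearity itself need not be identified. Let $\zeta$ have density proportional to $(\cosh\zeta)^{-1/2}$, independently of $W$, and consider
$$dX=\tanh(t+\zeta)\,X\,dt+dW,\qquad X(0)=0.$$
Each individual follows a linear equation that passes smoothly from stable to unstable around the unrecorded time $-\zeta$. This is family II with $k=1$ and $c=0$; see the end of Section S-5. The paths have exactly the law of a homogeneous diffusion, with no covariates, whose drift is
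$$x\,\frac{\mathrm I_{3/4}(x^2/2)}{\mathrm I_{-1/4}(x^2/2)}=\frac{x^3}{3}+O(x^7)\qquad(x\to0).$$
Here $\mathrm I_\nu$ is the modified Bessel function. No number of observed paths can separate the two explanations.

## 8 Summary and conclusion

An unrecorded time-dependent factor does not prevent consistent drift selection on a bounded interval, provided its law is treated as a common unknown. Under (H1) and (H2), the only obstructions are the three families of Section 2.2.

Boundedness of the factor cannot simply be dropped. With $x_0=0$, the drift $b=1$ with a standard normal constant factor gives the same law as $b=x$ with the factor $1/(1+t)$. We have not obtained quantitative lower bounds for $\delta$, and for non-constant $\sigma$ we have only the necessary condition of Remark 11.

# Supplementary Material

## S-1 Proof of Lemma 1

The argument is a variant of the Onsager–Machlup limit, with a stiff Ornstein–Uhlenbeck process in place of a small tube.

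Restrict the laws and their densities to $[0,t]$. Let $x$ be a Lipschitz path starting at $x_0$. Put $X=x+Y$, where $dY=-\lambda Y\,ds+dW$ and $Y_0=0$. The law of $X$ is absolutely continuous with respect to $\mathbb W$, so
$$Ef_{b_0,G_0}(X)=Ef_{b_1,G_1}(X).$$

Fix a path $\phi$. Put $a_s(y)=\phi_sb(y)$ and $R_s=a_s(X_s)-a_s(x_s)$. By (H1), $|R_s|\le C|Y_s|$, uniformly in $\phi$. We have
$$\log f_{b,\phi}(X)=\int\{a_s(X_s)\dot x_s-\tfrac12a_s^2(X_s)\}\,ds+\int a_s(x_s)\,dY_s+\int R\,dW-\lambda\int RY\,ds.$$
Let $\lambda\to\infty$.

- The first term converges in probability to the same integral along $x$.
- The second is the Wiener integral of $a_s(x_s)-\lambda\int_s^te^{-\lambda(r-s)}a_r(x_r)\,dr$. Its variance is uniformly bounded and tends to zero.
- The third tends to zero in $L^2$.
- For the fourth, $E\lambda Y_s^2\to\frac12$ for $s>0$, and $\operatorname{Cov}(\lambda Y_r^2,\lambda Y_s^2)\le\frac12e^{-2\lambda|r-s|}$. Also $R_s/Y_s$ is bounded and tends to $a_s'(x_s)$ in probability. Hence $\lambda\int RY\,ds\to\frac12\int a_s'(x_s)\,ds$ in $L^1$.

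For uniform integrability, Itô's formula gives $2\lambda\int Y^2ds\le t+2\int Y\,dW$. So for $\kappa>0$ and $\lambda\ge2\kappa$,
$$\kappa\lambda\int Y^2ds\le\kappa t+2\kappa\int Y\,dW-2\kappa^2\int Y^2ds.$$
Therefore $E\exp(\kappa\lambda\int Y^2ds)\le e^{\kappa t}$. Moreover,
$$E\exp\Big(\kappa\int R\,dW\Big)\le\Big\{E\exp\Big(2\kappa^2\int R^2ds\Big)\Big\}^{1/2}.$$
Hölder's inequality now bounds $Ef_{b,\phi}^2(X)$ uniformly in $\phi$ and in large $\lambda$. It follows that
$$Ef_{b,G}(X)\to\int\exp\Big(\int_0^t\phi_s\,dB(x_s)-\int_0^tp(\phi_s,x_s)\,ds\Big)G(d\phi),$$
and this limit is the same for both models.

Finally, let $x$ pass through $x_0,y_1,\dots,y_d,z$, moving between them along linear ramps of vanishing duration at the times $t_0,\dots,t_d$. The exponent stays bounded. By continuity of $\phi$ and summation by parts, it converges to $\phi_tB(z)+\log\ell(\mathbf x)$. ∎

## S-2 Proof of Lemma 2

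For every $\eta>0$,
$$E|\Delta|^3\le\eta\varsigma+(2K)^3\Pr(|\Delta|>\eta).$$
With (H2), this gives the first assertion. Next,
$$M^{\mathbf xy}(u)=E\Big[\ell(\mathbf x)e^{u\phi_t}\exp\Big((u-B(y))\Delta-\int_t^{t+\epsilon}p(\phi_s,y)\,ds\Big)\Big].$$
The last exponential equals
$$1+(u-B(y))\Delta+\tfrac12(u-B(y))^2\Delta^2-\epsilon p(\phi_t,y)+O\big(|\Delta|^3+\epsilon\,\omega(\epsilon)+\epsilon^2\big).$$
Since $E\omega(\epsilon)\to0$ by bounded convergence, (3.2) follows. ∎

## S-3 Proof of Lemma 3

Write $\mathcal M(r,\cdot)$ for the maximum modulus. We use two classical results.

- An entire function of finite order has finitely many finite asymptotic values (the Denjoy–Carleman–Ahlfors theorem).
- There is a constant $\kappa>0$ such that $\mathcal M(r,F\circ g)\ge\mathcal M(\kappa\mathcal M(r/2,g),F)$ for all entire $F,g$ with $g(0)=0$ (Pólya, 1926).

Suppose that all continuations of $g$ to the same point agree. They define a holomorphic function on a domain $\Omega$. Let $Z$ be the set of $v$ such that $H(v)$ is an asymptotic value of $F$. It is closed and discrete.

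Suppose $\Omega$ does not contain $\mathbb C\setminus Z$. Then some path in $\Omega$ tends to a point $v_*\notin\Omega\cup Z$. The cluster set of $g$ along this path is connected and lies in the countable set $F^{-1}(H(v_*))\cup\{\infty\}$. It is thus a single point $u_*$, which is finite because $v_*\notin Z$.

Near $u_*$, write $F=F(u_*)+\chi^d$ with $\chi$ a local coordinate. Then $g=\chi^{-1}\big((H-H(v_*))^{1/d}\big)$ near the end of the path. This continues along all paths in a punctured disc about $v_*$ and stays bounded. Being single-valued, it extends to $v_*$, a contradiction.

The remaining singularities of $g$ are isolated, and $F\circ g$ is bounded near each. At a pole or essential singularity, the values of $g$ would be dense in a neighbourhood of $\infty$, which would make $F$ bounded. So $g$ is entire. Pólya's inequality, applied to $g-g(0)$ and a translate of $F$, gives $\mathcal M(r,g)=O(r)$. Hence $g$ is affine. ∎

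## S-4 Proof of Lemma 6

Suppose both inclusions hold, so that $B_j''$ is a polynomial of degree at most two in $B_j$. If the degree is two, then $B_j$ is an affine function of a translate of a Weierstrass $\wp$-function, possibly degenerate. Otherwise, by (H1), $B_j$ is a polynomial of degree one or two, or a sinusoid plus a constant.

Choose a history for which $M_0$ and $M_1$ are transforms. The identity
$$H:=M_0\circ B_0=M_1\circ B_1$$
extends to $\mathbb C$ minus the poles. The essential singularities of $H$ are exactly the poles of $B_j$, for either $j$. So the two pole sets coincide. If they are nonempty, they determine the translate of $\wp$, also in the trigonometric and rational cases. Then $b_0$ and $b_1$ are proportional.

Otherwise $H$ is entire. If $B_j$ is a polynomial, $H$ has order $\deg B_j$. If $B_j$ has frequency $\lambda>0$, then $\log\log\mathcal M(r,H)\sim\lambda r$. The lower bound here comes from the vertical lines on which $B_j$ is real and tends to $\pm\infty$. Thus $B_0$ and $B_1$ have the same degree or the same frequency.

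- If both have degree one, their derivatives are proportional.
- If both have degree two, $H$ is symmetric about both vertices. Distinct vertices would make $H$ periodic on $\mathbb R$. By convexity of $M_0$, it has a limit in $[0,\infty]$ at infinity, so it would be constant. The vertices therefore agree.
- If both are sinusoidal, strict convexity implies that a maximizer of $H$ on $\mathbb R$ is an extremum of both $B_0$ and $B_1$. So the phases agree modulo $\pi$.

In each case $b_0$ and $b_1$ are proportional, a contradiction. ∎

## S-5 Proof of Lemma 7

Take $B$ and $Q$ from the table, and put $b=B'$. Direct calculation gives
$$p(\theta,y)-\tfrac12Q(B(y))=m(\theta)B(y)+\tfrac12\Sigma(\theta)B^2(y)+r(\theta), \tag{S.1}$$
with the following coefficients.

| Family | $m(\theta)$ | $\Sigma(\theta)$ | $r(\theta)$ |
|---|---|---|---|
| I | $0$ | $0$ | $(\theta^2-k^2)/2$ |
| II | $\theta^2-k^2$ | $0$ | $(\theta-c)/2$ |
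| III | $-(\theta+\alpha)/2$ | $k^2-\theta^2$ | $(\theta^2-c)/2$ |

Let $\psi$ solve $d\psi=m(\psi)\,ds+\sqrt{\Sigma(\psi)}\,d\widetilde W$ on $[-k,k]$. In family III this is a Jacobi diffusion, whose drift points inward because $|\alpha|<k$. Start $\psi$ from a finite positive measure $\rho$ on $[-k,k]$, with Laplace transform $N$.

Let $G$ be the distribution of the reversed path $\phi_t=\psi_{T-t}$, weighted by
$$\Lambda=\exp\Big(\psi_TB(x_0)+\int_0^Tr(\psi_s)\,ds\Big).$$
Let $X\sim\mathbb W$ be independent of $\psi$, and put $\beta_s=B(X_{T-s})$. Summation by parts in the left-point Riemann sums gives
$$\int_0^T\phi_t\,dB(X_t)=\psi_0B(X_T)-\psi_TB(x_0)+\int_0^T\beta_s\,d\psi_s.$$
By Itô's formula, $\log f_{b,\phi}=\int\phi\,dB(X)-\int p(\phi,X)\,dt$. Combining these identities with (S.1),
$$\begin{aligned}\Lambda f_{b,\phi}(X)={}&\exp\Big(\psi_0B(X_T)-\tfrac12\int_0^TQ(B(X_t))\,dt\Big)\\&\times\exp\Big(\int_0^T\beta\sqrt{\Sigma(\psi)}\,d\widetilde W-\tfrac12\int_0^T\beta^2\Sigma(\psi)\,ds\Big).\end{aligned}$$
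Given $X$ and $\psi_0$, the last factor has mean one, since its integrand is bounded. Therefore
$$\int f_{b,\phi}(X)\,G(d\phi)=N(B(X_T))\exp\Big(-\tfrac12\int_0^TQ(B(X_t))\,dt\Big). \tag{S.2}$$

We next find $\rho$ with $N\circ B=h/h(x_0)$. In family I, use equal atoms at $\pm k$. In family II, use a multiple of (5.7) on $(-k,k)$. It solves (5.6), so $N(x^2/2)$ is a positive even solution of the equation for $h$.

In family III, first apply (S.2) with $\rho=\delta_0$, an arbitrary horizon $L$ and an arbitrary starting point $y$. Integrating over $X$ gives
$$E_y\exp\Big(-\tfrac12\int_0^LQ(\cos X_t)\,dt\Big)=E\Big[e^{\int_0^Lr(\psi_s)ds}\,e^{\psi_L\cos y}\Big].$$
On the circle, $\frac12(\partial_y^2-Q(\cos y))$ has discrete spectrum and simple top eigenvalue $0$, with eigenfunction $h$. So the left side tends to a positive multiple of $h(y)$ as $L\to\infty$. The right side is the Laplace transform at $\cos y$ of a positive measure on $[-k,k]$. Taking $y=\pi/2$ shows that the masses are bounded. A weak limit, suitably scaled, is the required $\rho$.

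With this choice, $|h'/h|\le k|B'|$, so (H1) holds. The right side of (S.2) is the Girsanov density of $\mathbb P_h$. In particular, $G$ has total mass one. The weight $\Lambda$ and the coefficients of $\psi$ are bounded, so $E_G|\phi_t-\phi_s|^4\le C|t-s|^2$ and (H2) holds.

Finally, $h'/h=\lambda B'$ is false in family I. It would force $|c|=k$ in family II and $|\alpha|=k$ in family III. ∎

For Section 7, integrate (S.2) over $X$ with $\rho$ fixed and the starting point varying. This shows that the distribution of $\psi_T$, weighted by $e^{\int r}$, is again $\rho$. Hence $\phi$ starts from $e^{\theta B(x_0)}\rho(d\theta)$. In family II with $k=1$ and $c=x_0=0$, this has density proportional to $(1-\theta^2)^{-3/4}$, and $\dot\phi=1-\phi^2$. The substitution $\theta=\tanh\zeta$ gives the stated factor. The stated drift follows from $N(v)\propto v^{1/4}\mathrm I_{-1/4}(v)$.

## S-6 Proof of Theorem 12

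By the Itô isometry and dominated convergence, $(\beta,\phi)\mapsto f_{b_\beta,\phi}$ is continuous in $\mathbb W$-probability. By Scheffé's lemma, it is continuous in $L^1(\mathbb W)$. Skorokhod's representation then shows that $\vartheta\mapsto f_\vartheta$ is continuous in $L^1(\mathbb W)$.

Under the true law, $f_\vartheta/f_0$ has mean one, so the positive parts of $\log(f_\vartheta/f_0)$ are uniformly integrable. By Jensen's inequality,
$$\log(f_0/f_\vartheta)\le\log f_0-\int\log f_{b_\beta,\phi}\,G(d\phi).$$
The first term is integrable, by convexity of $\mathcal K$. The second is bounded in $L^2$, by linear growth and the usual moment bounds for (2.1). Hence $\mathcal K(f_0,f_\vartheta)$ is continuous in $\vartheta$ and attains its minimum.

Fix $\eta>0$. The set $D=\{\vartheta:\mathcal K(f_0,f_\vartheta)<\delta+\eta\}$ has positive prior mass. Jensen's inequality for $\pi(\cdot\mid D)$ and the strong law give $\liminf n^{-1}\log I_n\ge-\delta-\eta$ almost surely.

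For $0<a<1$, put $\mathcal H_a(f)=\int f^af_0^{1-a}\,d\mathbb W$. Then
$$|\mathcal H_a(f)-\mathcal H_a(g)|\le\|f-g\|_1^a,\qquad \lim_{a\downarrow0}a^{-1}\log\mathcal H_a(f_\vartheta)=-\mathcal K(f_0,f_\vartheta).$$
So each $f_\vartheta$ is the centre of an $L^1$ ball whose densities satisfy $\mathcal H_a\le e^{-a(\delta-\eta)}$, for some $a$. Finitely many such balls cover the model.

Let $I_n'$ be the contribution of one ball to $I_n$. The ball is convex, so $I_{n+1}'/I_n'=\hat f(X_{n+1})/f_0(X_{n+1})$ for a density $\hat f$ in the ball that depends only on $X_1,\dots,X_n$. It follows that
$$E(I_n')^a\le e^{-an(\delta-\eta)}.$$
Markov's inequality and the Borel–Cantelli lemma give $\limsup n^{-1}\log I_n\le-\delta+2\eta$ almost surely. Now let $\eta\downarrow0$.

If $\delta=0$, then $f_\vartheta=f_0$ for some $\vartheta$. Under the further conditions, Theorem 8 excludes this. ∎
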